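# An Asymptotically Sharp Asymmetry Threshold for a Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

The hybrid Dai-Yuan method with Dong's steplength rule never evaluates an objective function, so it can be run on equations that have none. Suppose that the symmetric part of the Jacobian has its spectrum in $[m,\kappa m]$, $m>0$, and that the skew part has norm at most $\nu m$. We prove global R-linear convergence when
$$\nu\le \frac{1+\sigma}{1-\sigma}\cdot\frac{2}{\sqrt\kappa+C_\sigma},$$
where $\sigma\in(0,1)$ is the parameter of the rule. As $\kappa\to\infty$, the leading constant is optimal in the worst case over the steplengths that pass the rule's acceptance test: with any larger constant, the method can diverge on a $3\times3$ linear system. For linear systems we also determine the corresponding constant under the approximate Wolfe conditions.

## 1. Introduction

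We are concerned with the system
$$g(x)=0,\qquad g:\mathbb R^n\to\mathbb R^n, \tag{1}$$
and with the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$
where $g_k=g(x_k)$. Put $y_k=g_{k+1}-g_k$. The Dai-Yuan parameter [1], the Hestenes-Stiefel parameter [2], and their hybrid [3] are
$$\beta^{\rm DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta^{\rm HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_{k+1}=\max\{0,\min\{\beta^{\rm DY}_{k+1},\beta^{\rm HS}_{k+1}\}\}. \tag{3}$$

Huang, Liu, Du, and Dong [4] combined the hybrid with two line searches that use only $g$. Their method MDYHS+ backtracks until Dong's test [5]
$$g(x_k+\alpha d_k)^Td_k+\tfrac12\max\{-\mu_k,0\}\,\alpha\|d_k\|^2\le\sigma g_k^Td_k \tag{4}$$
is passed. Here $0<\sigma<1$ and $\mu_k=(g(x_k+\alpha_{k-1}d_k)-g_k)^Td_k/(\alpha_{k-1}\|d_k\|^2)$. Their method MDYHS+1 imposes the approximate Wolfe conditions of Hager and Zhang [6],
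$$\sigma_Wg_k^Td_k\le g_{k+1}^Td_k\le(2\delta_W-1)g_k^Td_k,\qquad 0<\delta_W<\tfrac12,\quad\delta_W<\sigma_W<1. \tag{5}$$

Both methods are applied in [4] to boundary value problems given only as systems of equations. The convergence analysis there, which covers MDYHS+, still assumes that $g$ is a gradient. That assumption is easily lost, for example by adding a small convection term. We therefore ask how far from a gradient $g$ may be.

We answer this for strongly monotone maps. Let the symmetric part of the Jacobian have its spectrum in $[m,\kappa m]$, and let the skew part have norm at most $\nu m$. Define the relative steplength
$$\tau_k=\frac{d_k^Ty_k}{-g_k^Td_k}, \tag{6}$$
which equals $1$ for an exact line search. Since $\mu_k>0$ for such maps, (4) says that $\tau_k\le\bar\tau$ with $\bar\tau=1-\sigma$. The right inequality in (5) says the same with $\bar\tau=2-2\delta_W$. Let $\nu^*$ be the supremum of those $\nu$ for which the method converges whenever $\tau_k\le\bar\tau$ and $\inf_k\alpha_k>0$. We prove that
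$$\nu^*=\frac{2(2-\bar\tau)}{\bar\tau}\cdot\frac{1+o(1)}{\sqrt\kappa}\qquad(\kappa\to\infty). \tag{7}$$
This holds for nonlinear maps when $0<\bar\tau<1$, and for affine maps when $0<\bar\tau<2$. Thus, under Dong's test, nonlinearity costs nothing to leading order. In contrast, the asymmetry tolerated by steepest descent, or by the hybrid with a fixed restart period, does not tend to zero as $\kappa$ grows.

Conjugate gradient methods for monotone equations usually add the hyperplane projection of Solodov and Svaiter [7]; see [8] for a recent example. For nonsymmetric linear systems one may minimize the residual instead [9]. Both devices change the iteration and supply a decreasing quantity. On a linear system, the Hestenes-Stiefel method with exact steps is a truncated semi-conjugate gradient method of the kind studied in [10, 11]. Nonsymmetric preconditioners are treated in [12], and worst-case rates of nonlinear conjugate gradient methods in [13], but both settings have an objective function. We know of no earlier convergence theorem for (2)–(4) on nonlinear maps that are not gradients, and of no earlier sharp threshold for this iteration.

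Section 2 constructs a substitute for the objective function. Section 3 proves convergence. Section 4 proves divergence above the threshold and gives exact nonconvergent orbits for the two steplength procedures of [4] with a nonstandard first direction. Section 5 concludes.

## 2. Preliminaries

This section collects the properties of $g$ that replace convexity.

**Assumption 1.** The map $g$ is continuously differentiable. Its Jacobian is $H(x)+K(x)$, where $H(x)$ is symmetric, $K(x)$ is skew-symmetric, and for some $m>0$,
$$mI\preceq H(x)\preceq\kappa mI,\qquad\|K(x)\|\le\nu m\qquad\text{for all }x\in\mathbb R^n.$$

Such a map is strongly monotone and has a unique zero $x^*$. Dividing $g$ by $m$ and multiplying the steplengths by $m$ leaves $x_k$, $\beta_k$, and $\tau_k$ unchanged. From now on we take $m=1$ and $x^*=0$, and write $\varepsilon=\kappa^{-1/2}$. The line integral of $g$ along the segment from $x$ to $x'$ is denoted by $\int_{[x,x']}g$.

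**Lemma 2.** *The integral of $g$ around a triangle of area $S$ has absolute value at most $2\nu S$.*

*Proof.* Let $v_1,v_2$ be an orthonormal basis of the plane of the triangle. By Green's theorem, the integral equals the area integral of $\pm2v_2^TK(x)v_1$. □

**Definition 3.** Set
$$F(x)=2\int_{[0,x]}g,\qquad B(x,x')=\int_{[x',x]}g-g(x')^T(x-x').$$

**Lemma 4.** *We have $B\ge0$ and*
$$\|x\|^2\le F(x)\le\min\{\kappa\|x\|^2,\|g(x)\|^2\}. \tag{8}$$
*Let $s=x-x'$ and $y=g(x)-g(x')$. Then $B(x,x')+B(x',x)=s^Ty$. If $\nu\le1$, then*
$$B(x,x')\ge\tfrac12(1-2\varepsilon)\bigl(\|s\|^2+\varepsilon^2\|y\|^2\bigr). \tag{9}$$

*Proof.* Monotonicity gives $B\ge0$, and the identity follows from the definition. For $0\le t\le1$ we have
$$t\|x\|^2\le g(tx)^Tx\le\kappa t\|x\|^2,\qquad g(tx)^Tx\le g(x)^Tx-(1-t)\|x\|^2.$$
Integration gives (8), because $2g(x)^Tx-\|x\|^2\le\|g(x)\|^2$.

For (9) we adapt the auxiliary point argument for smooth convex functions [14, Theorem 2.1.5]. Let $\tilde g(v)=g(v)-g(x')-(v-x')$ and $x''=x-y/\kappa$. The Jacobian of $\tilde g$ has skew part $K$ and symmetric part between $0$ and $\kappa I$. Since $\tilde g(x')=0$ and $\tilde g(x)=y-s$,
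$$\int_{[x',x]}\tilde g=B(x,x')-\frac{\|s\|^2}2,\qquad\int_{[x',x'']}\tilde g\ge0,\qquad\int_{[x,x'']}\tilde g\le\frac{s^Ty}\kappa-\frac{\|y\|^2}{2\kappa}.$$
The triangle $x',x,x''$ has area at most $\|s\|\|y\|/(2\kappa)$. The proof of Lemma 2 applies to $\tilde g$, so
$$B(x,x')\ge\tfrac12\bigl(\|s\|^2+\varepsilon^2\|y\|^2\bigr)-(1+\nu)\varepsilon^2\|s\|\|y\|.$$
Now use $\nu\le1$ and $2\varepsilon\|s\|\|y\|\le\|s\|^2+\varepsilon^2\|y\|^2$. □

## 3. The Algorithm and Its Convergence

We state the method with a general steplength and then specialize to the rules of [4].

**Algorithm 5.**

*Step 0.* Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose $\alpha_k>0$.

*Step 2.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (3), increase $k$ by one, and return to Step 1.

If the algorithm stops, it has found the solution. In this section we therefore suppose that $g_k\ne0$ for all $k$.

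**Assumption 6.** The steplengths satisfy $\tau_k\le\bar\tau$ for all $k$, and one of the following cases holds.

(N) $0<\bar\tau<1$. In this case put $\gamma=1-\bar\tau$.

(A) $g$ is affine and $0<\bar\tau<2$. In this case put $\gamma=1-\bar\tau/2$.

We write $R=(2-\bar\tau)/\bar\tau$ and
$$u_k=-g_k^Td_k,\qquad w_k=\frac{\|d_k\|^2}{u_k^2},\qquad b_k=\frac{\beta_{k+1}}{\beta^{\rm DY}_{k+1}}=\max\Bigl\{0,\min\Bigl\{1,1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\Bigr\}\Bigr\},$$
$$\theta_k=\frac{b_k}{b_k+(1-b_k)\tau_k},\qquad\eta_k=\frac{\tau_k}{b_k+(1-b_k)\tau_k}.$$
These definitions give
$$0\le\theta_k\le1,\qquad1-\theta_k=(1-b_k)\eta_k,\qquad\theta_k(1-\tau_k)=1-\eta_k. \tag{10}$$
The next lemma is a form of the recursion for $w_k$ used by Dai and Yuan [1, 3].

**Lemma 7.** *Under Assumptions 1 and 6, Algorithm 5 is well defined, $u_k\ge\frac12\|g_k\|^2$, and*
$$\frac{d_{k+1}}{u_{k+1}}=\theta_k\frac{d_k}{u_k}-\eta_k\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{11}$$
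$$w_{k+1}\le\theta_k^2w_k+\frac1{\|g_{k+1}\|^2},\qquad w_{k+1}-w_k\le\eta_k\Bigl(\frac2{\|g_{k+1}\|^2}-(1-b_k)w_k\Bigr), \tag{12}$$
$$\alpha_k\ge\frac{\tau_k}{2\kappa(1+\kappa+\nu)^2}. \tag{13}$$

*Proof.* We have $u_0=\|g_0\|^2$. If $u_k>0$, then $d_k^Ty_k\ge\alpha_k\|d_k\|^2>0$, so $\tau_k>0$. From $g_{k+1}^Td_k=-(1-\tau_k)u_k$ and $\beta_{k+1}=b_k\|g_{k+1}\|^2/(\tau_ku_k)$ we obtain
$$u_{k+1}=(1-b_k+b_k/\tau_k)\|g_{k+1}\|^2\ge\tfrac12\|g_{k+1}\|^2.$$
Dividing the formula for $d_{k+1}$ by $u_{k+1}$ gives (11). Taking squared norms and using (10), we get
$$w_{k+1}=\theta_k^2w_k+\frac{\eta_k(2-\eta_k)}{\|g_{k+1}\|^2}.$$
This implies (12), because $\eta_k(2-\eta_k)\le\min\{1,2\eta_k\}$ and $\theta_k^2\le\theta_k=1-(1-b_k)\eta_k$.

Finally, $\beta_{k+1}\|d_k\|\le|\beta^{\rm HS}_{k+1}|\|d_k\|\le(\kappa+\nu)\|g_{k+1}\|$. Hence $\|d_k\|\le(1+\kappa+\nu)\|g_k\|$ for all $k$. Together with $\tau_ku_k=d_k^Ty_k\le\kappa\alpha_k\|d_k\|^2$, this proves (13). □

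Let $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$, and $D_k=-\int_{[x_k,x_{k+1}]}g$. Let $r_k$ be the distance from $0$ to the line through $x_k$ and $x_{k+1}$. Lemma 2, applied to the triangle $0,x_k,x_{k+1}$, gives
$$F_k-F_{k+1}\ge2\bigl(D_k-\nu\|s_k\|r_k\bigr). \tag{14}$$
Put $\Omega_k=w_kF_k$. By (8) and (12),
$$r_k^2\le F_k,\qquad\|s_k\|r_k\le\alpha_ku_k\sqrt{\Omega_k},\qquad\Omega_0\le1,\qquad\Omega_{k+1}\le\theta_k^2w_kF_{k+1}+1. \tag{15}$$

**Lemma 8.** *Under Assumptions 1 and 6 with $\nu\le1$,*
$$D_k\ge\gamma\alpha_ku_k,\qquad D_k\ge\frac{2-\tau_k}{2\tau_k}(1-2\varepsilon)\bigl(\|s_k\|^2+\varepsilon^2\|y_k\|^2\bigr), \tag{16}$$
$$\|y_k\|\ge b_k\|g_{k+1}\|,\qquad\|y_k\|\ge\frac{2b_k}{2-b_k}\,r_k. \tag{17}$$

*Proof.* We have $s_k^Ty_k=\tau_k\alpha_ku_k$ and
$$D_k=B(x_k,x_{k+1})+\frac{1-\tau_k}{\tau_k}s_k^Ty_k.$$
By Lemma 4, $s_k^Ty_k$ is at least twice the right side of (9). In case (N) the coefficient of $s_k^Ty_k$ is positive, so (16) follows from $B\ge0$ and (9). In case (A) we have $B(x_k,x_{k+1})=\frac12s_k^Ty_k$. Hence $D_k=\frac{2-\tau_k}{2\tau_k}s_k^Ty_k$, and (16) follows again.

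For (17) we may assume that $b_k>0$. Then $b_k\|g_{k+1}\|^2\le g_{k+1}^Ty_k$. This gives the first inequality and also $g_{k+1}^Tg_k\le(1-b_k)\|g_{k+1}\|^2$. Therefore
$$\|g_k+g_{k+1}\|^2=\|y_k\|^2+4g_{k+1}^Tg_k\le\Bigl(\frac{2-b_k}{b_k}\Bigr)^2\|y_k\|^2.$$
It remains to show that $\|g_k+g_{k+1}\|\ge2r_k$. In case (A), this follows from (8) at the midpoint of the step. In case (N), $g_{k+1}^Ts_k\le0$, so
$$(g_k+g_{k+1})^Tx_k\ge g_k^Tx_k+g_{k+1}^Tx_{k+1}\ge\|x_k\|^2+\|x_{k+1}\|^2\ge2\|x_k\|r_k.$$
The Cauchy-Schwarz inequality completes the proof. □

These estimates do not make $F_k$ decrease at every step. The idea of the next proof is that $F_k$ can increase only when $\Omega_k$ is large and the hybrid formula shrinks the old direction. The resulting drop in $\Omega_k$ pays for the increase.

**Theorem 9.** *Let Assumptions 1 and 6 hold. There is a constant $C$, depending only on $\bar\tau$ and on the case, such that if*
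$$\nu\le\frac{2R}{\sqrt\kappa+C}, \tag{18}$$
*then Algorithm 5 satisfies*
$$\|x_k-x^*\|^2\le\kappa\|x_0-x^*\|^2\exp\Bigl(-c_0\sum_{j<k}\min\{1,\alpha_j\}\Bigr). \tag{19}$$
*Here $c_0>0$ depends only on $\kappa$, $\bar\tau$, and the case.*

*Proof.* We first take $\kappa\ge\kappa_0$, where $\kappa_0$ is large in terms of $\bar\tau$ and $\gamma$. Set
$$\delta=\frac{96R\varepsilon}\gamma,\qquad\Omega_*=\frac{\gamma^2}{32R^2\varepsilon^2},\qquad M=\frac{9R\varepsilon^2}\delta,\qquad\text{so that}\qquad\frac M{\Omega_*}=\frac{R\delta\varepsilon^2}{32}.$$
Choose $\kappa_0$ so that, for $\kappa\ge\kappa_0$, we have $\varepsilon\le\frac14$, $\delta\le\frac12$, $2R\varepsilon\le1$, $\Omega_*\ge5$, and
$$(1-\delta)^2(1+8R\varepsilon^2)+\frac1{2\Omega_*}\le1-\delta. \tag{20}$$
This is possible because the left side of (20) is $1-2\delta+O(\varepsilon^2)$. Suppose that
$$\nu\le\bar\nu:=2\varepsilon(1-2\varepsilon)(1-\delta)\frac{2-\bar\tau}{\bar\tau+4\delta}. \tag{21}$$
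In particular, $\nu\le2R\varepsilon\le1$. We show that
$$V_k=\log F_k+M\log\max\{1,\Omega_k/\Omega_*\}$$
decreases at every step.

*Case 1* ($\theta_k\ge1-\delta$ or $\Omega_k\le2\Omega_*$). If $\theta_k\ge1-\delta$, then $b_k>0$ and
$$\frac{\tau_k(2-b_k)}{b_k}=\tau_k+\frac{2(1-\theta_k)}{\theta_k}\le\bar\tau+4\delta.$$
By (16), the arithmetic-geometric mean inequality, and (17),
$$D_k\ge\frac{2-\tau_k}{\tau_k}(1-2\varepsilon)\varepsilon\|s_k\|\|y_k\|\ge2\varepsilon(1-2\varepsilon)\frac{2-\bar\tau}{\bar\tau+4\delta}\|s_k\|r_k.$$
Thus $\nu\|s_k\|r_k\le(1-\delta)D_k$. If instead $\Omega_k\le2\Omega_*$, then (15) and (16) give $\nu\|s_k\|r_k\le\frac12\gamma\alpha_ku_k\le\frac12D_k$. In both situations, (14) yields
$$F_k-F_{k+1}\ge2\delta D_k>0. \tag{22}$$
Hence $\Omega_{k+1}\le\Omega_k+1$, and the second term of $V_k$ increases by at most $M/\Omega_*$.

Suppose that this term does increase, so that $\Omega_{k+1}>\max\{\Omega_k,\Omega_*\}$. Then $w_{k+1}>w_k$ by (22). Moreover, (8) and (15) give
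$$w_k\|g_{k+1}\|^2\ge w_kF_{k+1}\ge\Omega_{k+1}-1>4.$$
The second inequality in (12) now forces $b_k>\frac12$. By (16), (17), and (8), we get $D_k\ge R\varepsilon^2F_{k+1}/16$. Consequently,
$$\log\frac{F_k}{F_{k+1}}\ge\log\Bigl(1+\frac{R\delta\varepsilon^2}8\Bigr)\ge\frac{R\delta\varepsilon^2}{16}=\frac{2M}{\Omega_*}.$$
So, whether or not the second term increases,
$$V_k-V_{k+1}\ge\frac12\log\frac{F_k}{F_{k+1}}\ge\frac{\delta D_k}{F_k}\ge\frac{\delta\gamma\alpha_k}2. \tag{23}$$
The last inequality uses $u_k\ge\frac12\|g_k\|^2\ge\frac12F_k$.

*Case 2* ($\theta_k<1-\delta$ and $\Omega_k>2\Omega_*$). By (16), $D_k\ge R\|s_k\|^2/4$. Hence
$$F_{k+1}-F_k\le2\nu\|s_k\|r_k-\frac R2\|s_k\|^2\le\frac{2\nu^2r_k^2}R\le8R\varepsilon^2F_k.$$
From (15) and (20) we obtain $\Omega_{k+1}\le(1-\delta)\Omega_k$. Since $(1-\delta)\Omega_k>\Omega_*$, the second term of $V_k$ falls by at least $M\delta=9R\varepsilon^2$. The first rises by at most $8R\varepsilon^2$. Therefore
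$$V_k-V_{k+1}\ge R\varepsilon^2. \tag{24}$$

We have $V_0=\log F_0$ and $V_k\ge\log F_k$. Summing (23) and (24) and using (8) proves (19) under condition (21).

Since $\bar\nu=2R\varepsilon(1-O(\varepsilon))$, there is $C_1>0$ such that $\bar\nu\ge2R/(\sqrt\kappa+C_1)$ for all $\kappa\ge\kappa_0$. Take $C=C_1+\sqrt{\kappa_0}$. If $\kappa<\kappa_0$, then Assumption 1 also holds with $\kappa_0$, and (18) implies (21) for $\kappa_0$. The decay of $F_k$ follows as before, and (8) with the original $\kappa$ gives (19). □

**Corollary 10.** *Let Assumption 1 hold.*

(i) *MDYHS+ converges R-linearly from every starting point if*
$$\nu\le\frac{1+\sigma}{1-\sigma}\cdot\frac2{\sqrt\kappa+C_\sigma}.$$

(ii) *If $g$ is affine, then Algorithm 5 with any steplengths satisfying (5) converges R-linearly from every starting point, provided that*
$$\nu\le\frac{\delta_W}{1-\delta_W}\cdot\frac2{\sqrt\kappa+C_{\delta_W}}.$$

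*Proof.* By Theorem 9, it suffices to bound $\alpha_k$ from below. The first trial step of MDYHS+ is bounded below by a positive constant [4, equation (15)]. A rejected trial has relative steplength greater than $1-\sigma$, so it is bounded below by the argument for (13). Backtracking by a fixed factor therefore terminates and gives $\inf_k\alpha_k>0$. In (ii), we have $\tau_k\ge1-\sigma_W$, and (13) applies directly. □

We have not optimized $C$, and our value of $C_\sigma$ grows without bound as $\sigma\to0$. Restarts remove the dependence on $\kappa$ altogether.

**Proposition 11.** *Let Assumptions 1 and 6 hold, and reset the direction to $-g_k$ at least once in every $N$ iterations. If $\nu\sqrt N<\gamma$, then*
$$F_{k+1}\le\bigl(1-(\gamma-\nu\sqrt N)\alpha_k\bigr)F_k\qquad\text{for all }k.$$

*Proof.* At a reset, $\Omega_k\le1$. If $\Omega_k\le N$, then (14)–(16) give $F_k-F_{k+1}\ge2(\gamma-\nu\sqrt N)\alpha_ku_k$. This implies the claimed inequality and $\Omega_{k+1}\le\Omega_k+1$. By induction, $\Omega_k\le N$ for all $k$. □

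The case $N=1$ is steepest descent.

## 4. Behavior on a Three-Dimensional Test Problem

In this section we analyze the method in exact arithmetic on
$$g(x)=Ax,\qquad A=\begin{pmatrix}1&-\nu&0\\\nu&1&0\\0&0&\kappa\end{pmatrix}. \tag{25}$$
This map satisfies Assumption 1. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, so that $A(z,\xi)=(\lambda z,\kappa\xi)$ with $\lambda=1+i\nu$.

### 4.1. Divergence from the Usual First Direction

**Theorem 12.** *Let $0<\tau_*<2$, $c>2(2-\tau_*)/\tau_*$, and $\Delta>0$. For every sufficiently large $\kappa$, consider (25) with $\nu=c/\sqrt\kappa$. There are a starting point and steplengths satisfying*
$$|\tau_0-\tau_*/2|\le\Delta,\qquad|\tau_k-\tau_*|\le\Delta\quad(k\ge1),$$
*for which the iterates of Algorithm 5 tend to infinity in norm at a geometric rate.*

*Proof.* Put $T=\tau_*/2\in(0,1)$. We choose a small $\delta>0$ first, and then take $\varepsilon$ sufficiently small in terms of $\delta$. All implied constants depend only on $\tau_*$ and $c$.

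While $b_k=1$, the skew part steadily increases a quantity $\ell$ that plays the role of an angular momentum. We let $\ell$ grow to about $\tau_*\sqrt\kappa/4$ and then hold it there by occasional corrections.

*Step 1 (reduced recursion).* Drop the index $k$, and mark the next iterate by the subscript $+$. Write $g=(z,\xi)$ and $-d/u=(p,q)$. Since $\operatorname{Re}(\bar zp)+\xi q=1$, we may define
$$h=\xi q,\qquad\zeta=\bar zp=1-h+i\ell,\qquad\chi=\frac{|z|^2}{\|g\|^2},\qquad\psi=\frac{|p|^2}{|p|^2+\kappa q^2},$$
$$a=\frac{\varepsilon|\zeta|}T,\qquad\rho=\frac h{T(1-a)},\qquad Q(t)=\frac t{1-t}.$$
In every state used below, $0<a<1$ and $\rho>0$, so $z,\xi,p,q$ are nonzero. The definitions give
$$Q(\psi)Q(\chi)=\frac{\varepsilon^2|\zeta|^2}{h^2}=\frac{Q(a)^2}{\rho^2}. \tag{26}$$
We have $\tau=\alpha u(|p|^2+\kappa q^2)$ and $g_+=g-\alpha uA(p,q)$. Together with (11), these identities yield
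$$\frac{z_+}z=1-\frac{\lambda\tau\psi}{\bar\zeta},\qquad\frac{\xi_+}\xi=1-\frac{\tau(1-\psi)}h, \tag{27}$$
$$h_+=\theta\bigl(h-\tau(1-\psi)\bigr)+\eta(1-\chi_+),\qquad\ell_+=\theta(\ell+\nu\tau\psi). \tag{28}$$

Given $\hat\chi\in(0,1)$, we say that a step is *aimed at* $\hat\chi$ if
$$\tau=\frac{(1+\varsigma)h}{1-\psi},\qquad\varsigma=\sqrt{Q(\chi)/Q(\hat\chi)}. \tag{29}$$
For such a step, $\xi_+=-\varsigma\xi$ and $Q(\chi_+)=Q(\hat\chi)|z_+/z|^2$. If $\tau\psi=O(a)$, then (27) gives $z_+/z=1+O(\varepsilon)$. In that case
$$\chi_+=\hat\chi(1+O(\varepsilon)),\qquad\frac{g_+^Tg}{\|g\|^2}=\chi-(1-\chi)\varsigma+O(\varepsilon). \tag{30}$$

Call a state *regular* if
$$\ell>0,\qquad a\le\tfrac12-\delta,\qquad|\chi/a-1|\le\sqrt\varepsilon,\qquad|\log\rho|\le\tfrac13.$$

*Step 2 (the first iteration).* Choose $x_0$ so that $g_0=(1,\xi_0)$ with $\xi_0^2=\varepsilon^3(1-T)/T$, and take $\alpha_0=T$. Then $\ell_0=0$, $h_0=O(\varepsilon^3)$, $\psi_0=1-O(\varepsilon)$, and $\tau_0=T+O(\varepsilon)$. Moreover,
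$$|z_1|^2=(1-T)^2+O(\varepsilon^2),\qquad\xi_1^2=\frac{T(1-T)}\varepsilon(1+O(\varepsilon^2)).$$
Since $g_1^Tg_0=(1-\tau_0)\|g_0\|^2=O(1)$, we get $b_0=1-O(\varepsilon)$. Hence $\theta_0=1-O(\varepsilon)$ and $\eta_0=T+O(\varepsilon)$. By (28), $h_1=T+O(\varepsilon)$ and $0<\ell_1=O(\varepsilon)$. Both $\chi_1$ and $a_1$ therefore equal $\varepsilon\frac{1-T}T(1+O(\varepsilon))$, and $\rho_1=1+O(\varepsilon)$. Thus the state at $k=1$ is regular, with $|\log\rho_1|\le\delta$.

*Step 3 (regular steps).* From a regular state we aim at $\hat\chi=a$. By (26) and (29),
$$\varsigma=1+O(\sqrt\varepsilon),\qquad Q(\psi)=\frac{Q(a)}{\rho^2}(1+O(\sqrt\varepsilon)),$$
$$\tau=\tau_*\Bigl((1-a)\rho+\frac a\rho\Bigr)+O(\sqrt\varepsilon). \tag{31}$$
In particular, $\tau\psi$ lies between two positive multiples of $a$. By (30),
$$g_+^Tg/\|g\|^2=2a-1+O(\sqrt\varepsilon)<0.$$
Hence $b=\theta=1$ and $\eta=\tau$. Equation (28) becomes
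$$h_+-h=\tau(\psi-\chi_+)=(1+\varsigma)h\bigl(Q(\psi)(1-\chi_+)-\chi_+\bigr)=2ah(\rho^{-2}-1)+O(a\sqrt\varepsilon).$$
It follows that $|\zeta_+-\zeta|=O(a)$, and so $a_+=a(1+O(\varepsilon))$. Therefore
$$\frac{\chi_+}{a_+}=1+O(\varepsilon),\qquad\rho_+=(1-2a)\rho+\frac{2a}\rho+O(a\sqrt\varepsilon). \tag{32}$$

Let $\phi(t)=\log\bigl((1-2a)e^t+2ae^{-t}\bigr)$. Then $\phi(0)=0$ and $1-\phi'(t)^2\ge8a(1-2a)e^{-2|t|}$. For $|t|\le\frac13$, this implies
$$|\phi'(t)|\le1-2a(1-2a)\le1-4\delta a.$$
For small $\varepsilon$, the error term in (32) changes $\log\rho_+$ by at most $4\delta^2a$. We conclude that
$$|\log\rho_+|-\delta\le(1-4\delta a)\bigl(|\log\rho|-\delta\bigr). \tag{33}$$

By (28), (32), and (33), the new state is regular unless $a_+>\frac12-\delta$. The increment $\ell_+-\ell=\nu\tau\psi$ is at least a positive multiple of $\varepsilon^2\ell$, and $a\ge\varepsilon\ell/T$. Hence every run of regular steps is finite. The first run ends in a state with
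$$\ell>0,\qquad a=\tfrac12-\delta+O(\varepsilon),\qquad\chi=a+O(\varepsilon),\qquad|\log\rho|\le2\delta. \tag{34}$$

*Step 4 (correction).* From a state satisfying (34) we take three steps. They are aimed, in order, at $\frac12+2\delta$, at $\frac12-3\delta$, and at the value of $a$ that is current before the third step.

Consider any step for which $\ell>0$, the numbers $a,\chi,\hat\chi$ are $\frac12+O(\delta)$, and $\rho=1+O(\delta)$. By (26) and (29),
$$h=\frac{\tau_*}4+O(\delta),\qquad\psi=\frac12+O(\delta),\qquad\tau=\tau_*+O(\delta),\qquad\varsigma=1+2(\chi-\hat\chi)+O(\delta^2).$$
Also $\|g_+\|^2/\|g\|^2=1+O(\delta)$. Thus (30) gives
$$\frac{g_+^Tg}{\|g_+\|^2}=\chi+\hat\chi-1+O(\delta^2). \tag{35}$$
It follows that $\theta=1-O(\delta)$ and $\eta=\tau_*+O(\delta)$. Then (28) gives $\ell_+>0$ and $h_+=\tau_*/4+O(\delta)$. Whenever $h$ is bounded and $\ell>0$, we have
$$a=\varepsilon\ell/T+O(\varepsilon), \tag{36}$$
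so $a_+=\theta a+O(\varepsilon)$. The new state therefore satisfies estimates of the same form, and this calculation applies to all three steps.

In the first step, the right side of (35) is $\delta+O(\delta^2)$. By (10), this gives $\theta=1-\tau_*\delta+O(\delta^2)$. In the other two steps it is at most $-\delta+O(\delta^2)$, so $\theta=1$. After the correction,
$$a=\tfrac12-(1+T)\delta+O(\delta^2),\qquad\chi/a=1+O(\varepsilon),\qquad\log\rho=O(\delta).$$
This state is regular when $\delta$ is small.

During the next run of regular steps, $\ell$ increases, so (36) keeps $a$ within $O(\delta)$ of $\frac12$. Each step changes $a$ by $O(\varepsilon)$, so the length of the run is at least a positive multiple of $\delta/\varepsilon$. For small $\varepsilon$, (33) then brings $|\log\rho|$ down to at most $2\delta$. The run ends in a state satisfying (34) with the same constants, and the construction can be repeated forever.

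We have shown that $\tau_k=\tau_*+O(\delta)$ for all $k\ge1$. From the first correction onward, we also have $\varepsilon\ell_k=\tau_*/4+O(\delta)$, and both $\chi_k$ and $\psi_k$ are $\frac12+O(\delta)$.

*Step 5 (growth).* For (25), $F(x)=x^THx$, and the complex component of $x$ is $z/\lambda$. With $s=-\alpha u(p,q)$,
$$F_+-F=2s^Tg+s^THs-2s^TKx=\alpha u\Bigl(\tau-2+2\nu\,\frac{\ell+\nu(1-h)}{1+\nu^2}\Bigr).$$
From the first correction onward, the bracket equals $\tau_*-2+c\tau_*/2+O(\delta)$. By the assumption on $c$, it exceeds a positive constant when $\delta$ is small. Furthermore, $\alpha u=\tau\psi\chi\|g\|^2/|\zeta|^2$, which by (8) is at least a positive multiple of $\varepsilon^2F$. Thus $F_k$ grows geometrically, and so does the lower bound $\|x_k\|^2\ge F_k/\kappa$. Taking $\delta$ small enough in terms of $\Delta$ completes the proof. □

**Corollary 13.** *In either case of Assumption 6, let $\nu^*$ be the supremum of those $\nu$ with the following property: Algorithm 5 converges in every dimension, for every map allowed by Assumptions 1 and 6, every $x_0$, and all steplengths with $\tau_k\le\bar\tau$ and $\inf_k\alpha_k>0$. Then*
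$$\lim_{\kappa\to\infty}\sqrt\kappa\,\nu^*=\frac{2(2-\bar\tau)}{\bar\tau}.$$

*Proof.* Theorem 9 gives the lower bound. For $c>2R$, choose $\tau_*<\bar\tau$ with $c>2(2-\tau_*)/\tau_*$. Apply Theorem 12 with $\Delta<\min\{\bar\tau-\tau_*,\tau_*/4\}$. Its steplengths satisfy $\tau_*/4\le\tau_k\le\bar\tau$, so they are bounded below by (13). □

The experiments in [4] use $\sigma=10^{-4}$, $\delta_W=0.1$, and $\sigma_W=0.9$. For these values, take $\tau_*$ slightly below $1-\sigma$ and $\Delta$ small. Every step of the divergent sequence then satisfies both (4) and (5).

### 4.2. Exact Orbits for a Constant Relative Steplength

Theorem 12 selects steplengths within a narrow window. The procedures in [4] make a specific selection. On an affine map satisfying Assumption 1, their first trial is the exact step $u_k/(d_k^THd_k)$, as long as their numerical cutoffs are inactive. MDYHS+1 accepts it, so $\tau_k\equiv1$. With the parameters of [4], MDYHS+ rejects it and accepts half of it, so $\tau_k\equiv\frac12$.

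For a constant relative steplength we can give a nonconvergent orbit explicitly, if the first direction is free. Nonstandard first directions were used by Crowder and Wolfe [15] to exhibit slow convergence on symmetric problems. Orbits on a circle appear in the study of the heavy-ball method [16].

**Proposition 14.** *Let $0<\tau<2$, $R=(2-\tau)/\tau$, $\kappa\ge4/\tau$, and*
$$\nu=\frac{2R\sqrt{\kappa-1}}{\kappa+2R}.$$
*For (25), there are $x_0$ and $d_0$ with $g_0^Td_0<0$ such that the hybrid iteration with $\tau_k\equiv\tau$ has $\|g_k\|=1$ for all $k$.*

*Proof.* Define
$$\beta=\frac\kappa{\kappa+4R},\qquad\alpha=\frac{2(1+\beta)}\kappa,\qquad U=\frac1{1-\beta(1-\tau)},\qquad\omega=e^{-i\varphi},$$
where $\varphi\in(0,\pi)$ and $\cos\varphi=1-2/\kappa$. Define $\chi>0$ by $\chi(1+\cos\varphi)=1+(1-\beta)U$. Since $(1-\beta)U=4R/(4R+\tau\kappa)$, the condition $\kappa\ge4/\tau$ gives $\chi\le1$. Set
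$$g_k=\bigl(\sqrt\chi\,\omega^k,\ \sqrt{1-\chi}\,(-1)^k\bigr),\qquad d_k=-\Bigl(\frac{\sqrt\chi\,\omega^k}{1-\beta\bar\omega},\ \frac{\sqrt{1-\chi}\,(-1)^k}{1+\beta}\Bigr),$$
and $x_k=A^{-1}g_k$. Then $d_{k+1}=-g_{k+1}+\beta d_k$. The identities $\alpha\lambda=(1-\omega)(1-\beta\bar\omega)$ and $\alpha\kappa=2(1+\beta)$ give $x_{k+1}=x_k+\alpha d_k$.

It remains to check the two rules. Let $v=-g_{k+1}^Td_k$, which does not depend on $k$. Using $|\omega-\beta|^2=(1-\beta)(1-\beta+1/R)$, we find
$$(1+\beta)v+1=\frac{\chi(1+\cos\varphi)(1-\beta)}{|\omega-\beta|^2}=(2-\tau)U.$$
Hence $v=(1-\tau)U$ and $u_k=1+\beta v=U>0$, so $\tau_k=\tau$. Finally, $g_{k+1}^Tg_k=(1-\beta)U>0$. Therefore
$$\beta^{\rm HS}_{k+1}=\frac{1-(1-\beta)U}{\tau U}=\beta<\beta^{\rm DY}_{k+1},$$
and the hybrid parameter equals $\beta$. □

**Remark 15.** The proof of Theorem 9 uses $d_0=-g_0$ only through $u_0\ge\frac12\|g_0\|^2$ and $\Omega_0\le\Omega_*$. For any $d_0$ with $u_0>0$, the first condition can be arranged by rescaling $d_0$. The second affects only the factor in front of the exponential in (19). Hence, on affine maps with an arbitrary first descent direction and inactive cutoffs, the thresholds of MDYHS+1 and MDYHS+ are asymptotic to $2/\sqrt\kappa$ and $6/\sqrt\kappa$, respectively. When $\tau_k$ is exactly constant and also $d_0=-g_0$, these lower bounds still hold, but we have not proved that they are sharp.

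## 5. Conclusions

The hybrid Dai-Yuan method with Dong's rule does not need an underlying objective function. On strongly monotone equations it converges R-linearly up to an asymmetry of order $\kappa^{-1/2}$. In the worst case over the steplengths accepted by Dong's test, the leading constant is exactly $2(1+\sigma)/(1-\sigma)$, and a normal $3\times3$ matrix already shows that it cannot be increased. When the Jacobian may be less symmetric than this, restarting every $N$ steps guarantees convergence for $\nu<\sigma/\sqrt N$, whatever the condition number.
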